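# Ten States or One Coin: Sharper Completeness Theorems for Probabilistic Büchi Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chadha, Sistla and Viswanathan proved that emptiness and universality of probabilistic Büchi automata (PBAs) under the probable semantics are $\Sigma^0_2$-complete, as is containment under the probable and almost-sure semantics. We strengthen this theorem in three ways. First, all four problems are $\Sigma^0_2$-complete for ten-state automata, with the alphabet as part of the input. Second, each is $\Sigma^0_2$-complete for fixed automata over two letters, when the only input is the rational bias of a coin. In fact, the sets of biases for which a PBA with one probabilistic transition has non-empty probable semantics are exactly the effective $G_\delta$ subsets of $(0,1)$. Consequently, deciding whether some choice of real probabilities gives a non-empty language is $\Sigma^1_1$-complete. Third, the probable semantics of every PBA is Wadge equivalent to an $\omega$-regular language, and the $\Sigma^0_2$ upper bound extends to Wadge reducibility to any $\omega$-regular language.

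## 1. Introduction

A probabilistic Büchi automaton [BG05] reads an infinite word and chooses each successive state at random. It models a finite-state randomized system that keeps receiving input from its environment. A PBA $\mathcal B$ defines two languages. Its *probable semantics* $\mathcal L_{>0}(\mathcal B)$ consists of the words accepted with positive probability, and its *almost-sure semantics* $\mathcal L_{=1}(\mathcal B)$ of those accepted with probability one.

Chadha, Sistla and Viswanathan [CSV11] classified the basic verification problems for PBAs with rational probabilities. Four of these are undecidable, and all four are $\Sigma^0_2$-complete: emptiness and universality under the probable semantics, and containment under either semantics. Their lower bound builds an arbitrary counter machine into the control of the automaton. It therefore says nothing about automata of bounded size, or about a single automaton whose probabilities vary.

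Our results fall under three themes. The first is the number of states.

**(A)** All four problems are $\Sigma^0_2$-complete for automata with at most ten states, sinks included. Here the alphabet is part of the input (Theorem 4.5).

The second theme is the role of the probabilities. Emptiness is known to depend on their exact values [BGB12]. We determine which kinds of dependence occur for a coin of bias $p$. In these results the number of states depends on the set being represented.

**(B)** A set $U\subseteq(0,1)$ equals $\{p\mid\mathcal L_{>0}(\mathcal B_p)\ne\emptyset\}$, for some automaton over two letters whose only probabilistic transition has bias $p$, if and only if $U$ is $\Pi^0_2$. The same holds for non-universality with two such transitions (Theorem 5.3).

**(C)** Each of the four problems is $\Sigma^0_2$-complete for fixed automata over two letters, the input being a rational number $p$ (Corollary 5.4).

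**(D)** Deciding whether a transition graph admits real probabilities with non-empty probable semantics is $\Sigma^1_1$-complete, even with two letters and one probabilistic transition (Corollary 5.5).

The third theme is topology. It was shown in [CSV11] that $\mathcal L_{>0}(\mathcal B)$ is a Boolean combination of $G_\delta$ sets. We identify its possible Wadge degrees, and use this to generalize the upper bound.

**(E)** For every PBA $\mathcal B$, the language $\mathcal L_{>0}(\mathcal B)$ is Wadge equivalent to an $\omega$-regular language (Theorem 3.5).

**(F)** For every $\omega$-regular $R$, deciding whether $\mathcal L_{>0}(\mathcal B)$ Wadge reduces to $R$, for a rational PBA $\mathcal B$, is $\Sigma^0_2$-complete (Theorem 3.6). Emptiness and universality are the cases where $R$ is empty or full.

Section 2 fixes notation. Section 3 proves (E) and (F), Section 4 proves (A), and Section 5 proves (B)–(D).

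**Related Work.** Emptiness of PBAs was proved undecidable by Baier, Größer and Bertrand [BGB12]. The closely related value 1 problem is undecidable [GO10], and its exact complexity was found in [CSV13]. Löding and Pirogov [LP20] proved that regularity is undecidable already for weak PBAs.

Bounded numbers of states have been studied for *threshold* emptiness on finite words [Cla81, BC03]. Rote [Rot24] proved this problem undecidable for seven states, and for fixed matrices with the initial distribution as input. Threshold non-emptiness is recursively enumerable, so reductions from it give hardness only for the first level of the arithmetical hierarchy. Our six-dimensional encoding of a squared difference adapts the one in these papers. The rank-one restart in Lemma 4.1 comes from [BT00], and we add an accumulating state to reach the second level. Lemma 4.2 is an economical version of the reduction from the big-O problem to the value 1 problem [CKMP22].

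Fijalkow, Gimbert and Oualhadj [FGO11] proved undecidability of the value 1 problem with one probabilistic transition, the automaton being the input. Lemma 5.2 uses their method of sharing a coin. Fijalkow, Gimbert, Horn and Oualhadj [FGHO14] proved recursive inseparability results for automata with unspecified probabilities. These imply that the problem in (D) is undecidable, and (D) gives its exact degree. Diophantine equations have been encoded in probabilistic automata before, for instance in [Bel19].

The alternating chains of Section 3 are due to Wagner [Wag79]. We carry their formulation for finite semigroups [CP97] over to a compact semigroup of matrices.

## 2. Preliminaries

**Automata.** A PBA over a finite alphabet $\Sigma$ is a tuple $\mathcal B=(Q,q_s,Q_f,\delta)$ with a stochastic $Q\times Q$ matrix $\delta_a$ for each letter $a$. A run starts in $q_s$ and is accepting if it visits $Q_f$ infinitely often. A RatPBA has rational probabilities. For a finite word $u$, let $\delta_u$ be the corresponding matrix product. Let $\mathsf{post}(S,u)$ be the set of states reachable from $S$ on $u$ with positive probability.

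A PFA $\mathcal A$ is the same kind of tuple, used on finite words. We write $\mathcal A(u)=\delta_u(q_s,Q_f)$ and $\mathrm{val}(\mathcal A)=\sup_u\mathcal A(u)$.

The *support graph* of an automaton records its initial state, its final states and which transitions have positive probability. An *assignment* is a choice of probabilities with exactly this support. In a *coin automaton*, each pair of a state and a letter has either one successor, or two successors with probabilities $p$ and $1-p$. A pair of the second kind is a *toss*. We write $\mathcal B_p$ for the automaton with bias $p\in(0,1)$.

**Theorem 2.1** ([CSV11]). *For RatPBAs, emptiness and universality under the probable semantics, and containment under either semantics, are $\Sigma^0_2$-complete.*

Every $\omega$-regular language is the probable semantics of a RatPBA, and such languages are effectively closed under intersection [BGB12, CSV11].

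**Effective hierarchies.** Completeness refers to computable many-one reductions. A subset of $X\subseteq\mathbb R^k$ is $\Pi^0_2$, or *effectively $G_\delta$*, if it equals $X\cap\bigcap_jU_j$, where $U_j$ is a union of open rational boxes that can be enumerated uniformly in $j$. These sets are effectively closed under finite unions and intersections. We use three classical facts.

- Deciding whether a given r.e. set is infinite is $\Pi^0_2$-complete [Rog67].
- Deciding whether a recursive tree $T\subseteq\mathbb N^*$ has an infinite branch is $\Sigma^1_1$-complete. Some recursive tree has infinite branches but no hyperarithmetical one (Kleene; see [Rog67]).
- From an index of an r.e. set $D\subseteq\mathbb N^k$ one can compute an integer polynomial $P$ with $D=\{\vec n\mid\exists\vec x\in\mathbb N^l.\ P(\vec n,\vec x)=0\}$ [Mat93].

**Topology on infinite words.** We use the Cantor topology. Each $G_\delta$ set consists of the words having infinitely many prefixes in some set of finite words [Lan69]. For languages over possibly different alphabets, $L\le_WR$ means that $L$ is the preimage of $R$ under a continuous map. Two languages are *Wadge equivalent* if each reduces to the other. On $\omega$-regular languages, $\le_W$ is decidable and has no greatest element [Wag79].

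## 3. Wadge degrees of the probable semantics

Fix a PBA $\mathcal B=(Q,q_s,Q_f,\delta)$ with real probabilities, and let $L=\mathcal L_{>0}(\mathcal B)$.

### 3.1. Expressiveness

We attach an idempotent limit matrix to each infinite word, and then count how often acceptance alternates below that idempotent.

**Notation.** Let $\nu_a$ be $\delta_a$ with the columns of final states set to zero. The product $\nu_u$ describes the runs on $u$ that enter no final state. Put
$$h(u)=(\mathsf{post}(\cdot,u),\ \delta_u,\ \nu_u).$$
For a triple $x$ of this form, write its components as $S\mapsto S\cdot x$, $\delta_x$ and $\nu_x$. Let $d(x,y)$ be $\|\delta_x-\delta_y\|+\|\nu_x-\nu_y\|$ in the maximum row-sum norm, plus $1$ if the first components differ. The closure $M$ of $h(\Sigma^+)$ is a compact semigroup in which
$$d(xy,x'y')\le d(x,x')+d(y,y').\tag{1}$$

The *subset graph* has the sets $\mathsf{post}(\{q_s\},u)$ as vertices, with edges $S\to\mathsf{post}(S,a)$. A *component* is a strongly connected component of this graph that contains a cycle. The path of an infinite word $\alpha$ eventually stays in one component $Z(\alpha)$.

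A *loop* is a pair $(S,e)$ of a vertex and an idempotent of $M$ with $S\cdot e=S$. It is a *type* of $\alpha$ if $\alpha=u_0u_1u_2\cdots$, with $u_i$ non-empty for $i\geq1$, and
$$\mathsf{post}(\{q_s\},u_0)=S,\qquad \sum_{i\ge1}d(h(u_i),e)<1.$$
Finally, let $\chi(S,x)=\min_{q\in S}(\delta_x\nu_x\mathbf 1)(q)$.

Every row of an idempotent stochastic matrix is a stationary distribution. Hence all its rows are supported on recurrent states, and the rows belonging to one recurrent class coincide.

**Lemma 3.1.** *Every word has a type. Every loop has $\chi(S,e)\in\{0,1\}$, and a word of type $(S,e)$ belongs to $L$ iff $\chi(S,e)=0$.*

*Proof.* Let $\alpha[m,n)$ denote the factor between positions $m$ and $n$. By compactness and diagonalization, choose positions $n_1<n_2<\cdots$ with the following properties: the subset path is at the same vertex $S$ at all of them, each limit $x_i=\lim_jh(\alpha[n_i,n_j))$ exists, and $x_i$ converges to some $e$. After thinning the sequence,
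$$d(h(\alpha[n_i,n_j)),e)\le2^{-i-1}\quad\text{for all }i<j.$$
Considering three consecutive positions and passing to the limit gives $e^2=e$. So $(S,e)$ is a type.

Now let $(S,e)$ be any loop. Run the homogeneous Markov chain $\delta_e$ on $S$, marking a step from $q$ to $q'$ with probability $1-\nu_e(q,q')/\delta_e(q,q')$. Since $\nu_e$ is idempotent, $y=\nu_e\mathbf 1$ gives the probability that no step is ever marked. On each recurrent class, $y$ is identically $0$ or identically $1$. If it is $1$ on all recurrent classes in $S$, then $\chi(S,e)=1$. Otherwise $\chi(S,e)=0$.

Let $u_0u_1\cdots$ have type $(S,e)$, and put $\epsilon_i=\sum_{l\ge i}d(h(u_l),e)$. If $\chi(S,e)=1$, then
$$(\delta_{u_i}\nu_{u_{i+1}\cdots u_j}\mathbf 1)(q)\ge1-\epsilon_i\quad\text{for all }q\in S,\ j>i.$$
The acceptance probability is thus at most $\epsilon_i$ for every $i$, so it is zero.

If $\chi(S,e)=0$, choose $q$ attaining the minimum. Then $(\delta_{u_1\cdots u_j}\nu_{u_{j+1}}\mathbf 1)(q)\le\epsilon_1$ for all $j$. Starting from $q$ after $u_0$, the event that no final state is entered after $u_j$ therefore has probability at most $\epsilon_1$. These events increase with $j$, so the rejection probability from $q$ is at most $\epsilon_1<1$. As $q$ is reached with positive probability, the word is in $L$. ∎

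The *status* of a loop is *accepting* if $\chi=0$ and *rejecting* otherwise. Define
$$(S,e)\succeq(T,f)\iff f=xey\text{ for some }x,y\in M\text{ with }T\cdot x=S.$$
In this situation $S\cdot y=T$, so comparable loops lie in the same component. The relation is a preorder, and it is closed by compactness. We call its equivalence classes simply *classes*.

**Lemma 3.2.**

1. *If $(S,e)\succeq(T,f)$, there is a loop $(S,f')$ with the class and status of $(T,f)$ such that $ef'=f'e=f'$.*
2. *Equivalent loops have the same status.*
3. *There are finitely many classes, and each is closed.*

*Proof.* (1) Write $f=xey$, and replace $x$ by $fxe$ and $y$ by $eyf$. Then $xy=f$, $x=fx=xe$ and $y=ey=yf$. Put $f'=yx$. This is an idempotent fixing $S$, and
$$ef'=f'e=f',\qquad f=xf'y,\qquad f'=yfx.$$
Take a word that first leads to $T$ and then alternates approximations of $x$ and $y$ with summable errors. It has both types $(T,f)$ and $(S,f')$, so their statuses agree.

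(2) Suppose also that $(T,f)\succeq(S,e)$. Then $\operatorname{rank}\delta_e=\operatorname{rank}\delta_{f'}$. Hence $\delta_e-\delta_{f'}$ is an idempotent matrix of trace zero, and so it vanishes. Likewise $\nu_e=\nu_{f'}$. Thus $\chi(S,e)=\chi(S,f')$, and (1) applies.

(3) Let $E,F$ be idempotent stochastic matrices with the same zero pattern. They have the same recurrent classes, so $FE$ and $E$ agree on recurrent rows. It follows that $EFE=E$.

Complete each $\nu_x$ to a stochastic matrix by adding an absorbing state. Suppose that loops $(S,e)$ and $(S,f)$ have the same subset map and the same zero patterns in both stochastic matrices. Then $efe=e$ and $fef=f$, so the loops are equivalent. There are only finitely many such patterns. Classes are closed because $\succeq$ is closed. ∎

The *depth* of a loop $\ell$ is the largest $k$ for which there is a sequence $\ell=\ell_k\succeq\cdots\succeq\ell_0$ with alternating statuses. By Lemma 3.2, depth is finite. It is also monotone in $\succeq$, since a larger loop can either replace the top of such a sequence or be added above it.

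A *$(k,b)$-chain* in a component $Z$, where $b\in\{0,1\}$, is a list of loops $(S,e_0),\dots,(S,e_k)$ with $S\in Z$ such that
$$e_ie_j=e_{\min(i,j)},\qquad (S,e_i)\text{ is accepting iff }i\equiv b\pmod2.$$
By the trace argument above, $\operatorname{rank}\delta_{e_i}+\operatorname{rank}\nu_{e_i}$ strictly increases along a chain. Hence $k\le n$, where $n=2|Q|$.

**Lemma 3.3.** *All types of a word $\alpha$ have the same depth, written $\mathrm{dp}(\alpha)$, and each set $\{\alpha\mid\mathrm{dp}(\alpha)\le k\}$ is $G_\delta$. Every component $Z$ contains a $(k_Z,b_Z)$-chain such that, whenever $Z(\alpha)=Z$,*
$$\mathrm{dp}(\alpha)\le k_Z,\qquad \alpha\in L\iff\mathrm{dp}(\alpha)\equiv b_Z\pmod2.$$

*Proof.* Say that a loop $(S,e)$ is *seen* in $\alpha$ if, for every $j\ge1$, the word $\alpha$ has a prefix $uv$ with $v$ non-empty and
$$|u|\ge j,\qquad \mathsf{post}(\{q_s\},u)=S,\qquad d(h(v),e)<1/j.\tag{2}$$

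**Claim.** If $(S,e)$ is seen in $\alpha$ and $(T,f)$ is a type of $\alpha$, then $(S,e)\succeq(T,f)$.

**Proof of the claim.** Enclose each sufficiently late factor $v$ in a product $v'vv''$ of consecutive blocks of the type factorization. Choose $v'$ and $v''$ non-empty, with the index of the first block tending to infinity. By (1), $h(v'vv'')\to f$. Along a subsequence, $h(v')\to x$ and $h(v'')\to y$. Then $f=xey$ and $T\cdot x=S$. This proves the claim.

Types are seen, so all types of $\alpha$ are equivalent. Moreover, $\mathrm{dp}(\alpha)\le k$ iff some loop of depth at most $k$ is seen in $\alpha$. These loops form a compact set by Lemma 3.2(3). So the condition holds iff, for each $j$, one of them satisfies (2) for some prefix of $\alpha$. This is a countable intersection of open conditions.

Choose a representative of every class in $Z$. By strong connectivity, there is a word staying in $Z$ in which all representatives are seen. Its type $\ell_Z$ lies below every loop in $Z$. A longest alternating sequence starting at a given loop must end with the status of $\ell_Z$, since it could otherwise be extended.

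Set $b_Z=0$ if $\ell_Z$ is accepting, and $b_Z=1$ otherwise. A loop in $Z$ is then accepting iff its depth has parity $b_Z$. Let $k_Z$ be the greatest depth in $Z$. Applying Lemma 3.2(1) from the top down to a sequence of that length produces a $(k_Z,b_Z)$-chain. ∎

A *table* $\theta$ assigns to each component a pair $(k,b)$ with $k\le n$ and $b\in\{0,1\}$. It is *valid* if every component $Z$ contains a $\theta(Z)$-chain. Let $R_\theta$ consist of the pairs $(\alpha,\beta)\in\Sigma^\omega\times\{0,\dots,n\}^\omega$ such that
$$\min(k,\liminf\beta)\equiv b\pmod2,\quad\text{where }(k,b)=\theta(Z(\alpha)).$$
This language is $\omega$-regular, and it can be computed from $\theta$ and the support graph.

**Lemma 3.4.** *If $\theta$ is valid, then $R_\theta\le_WL$. For the valid table $\theta(Z)=(k_Z,b_Z)$, also $L\le_WR_\theta$.*

*Proof.* Fix a $\theta(Z)$-chain in each component. We read $(\alpha,\beta)$ and produce an output word. Suppose that at time $t$ the subset path of $\alpha$ is in a component with chain $(S,e_0),\dots,(S,e_k)$.

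- If the component has just been entered, first extend the output so that its subset path ends at $S$. This is possible because the output so far is empty or leads to an earlier component on the path of $\alpha$.
- Then append a non-empty word $u$ with $d(h(u),e_{\min(k,\beta_t)})\le2^{-t-1}$.

At other times, output nothing. This defines a continuous map. Consider the chain of $Z(\alpha)$ and let $i=\min(k,\liminf\beta)$. Eventually all indices used are at least $i$, and $i$ is used infinitely often. Cutting the output after late uses of $i$ shows, by (1), that it has type $(S,e_i)$. Lemma 3.1 gives $R_\theta\le_WL$.

For the converse, choose sets $P_0,\dots,P_n$ of finite words such that $\mathrm{dp}(\alpha)\le k$ iff infinitely many prefixes of $\alpha$ lie in $P_k$. Let $\beta_t$ be the least $k$ with $\alpha[0,t)\in P_k$, or $n$ if there is none. Then $\liminf\beta=\mathrm{dp}(\alpha)$. By Lemma 3.3, $\alpha\mapsto(\alpha,\beta)$ is the required reduction. ∎

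We have proved the following.

**Theorem 3.5.** *For every PBA $\mathcal B$, the language $\mathcal L_{>0}(\mathcal B)$ is Wadge equivalent to an $\omega$-regular language.*

### 3.2. Decision problems

**Theorem 3.6.** *Let $R$ be $\omega$-regular.*

1. *For each support graph, the assignments for which $\mathcal L_{>0}(\mathcal B)\not\le_WR$ form a $\Pi^0_2$ set, uniformly in the graph and in $R$.*
2. *Deciding whether a RatPBA $\mathcal B$ satisfies $\mathcal L_{>0}(\mathcal B)\le_WR$ is $\Sigma^0_2$-complete.*

*Proof.* **(Upper bounds.)** By Lemma 3.4, $L\not\le_WR$ iff some table $\theta$ with $R_\theta\not\le_WR$ is valid. The finite list of tables with $R_\theta\not\le_WR$ is computable.

By compactness, a $(k,b)$-chain exists at a vertex $S$ iff for every $j\ge1$ there are non-empty words $u_0,\dots,u_k$ such that, for all $i,l$:

- $\mathsf{post}(S,u_i)=S$ and $d(h(u_iu_l),h(u_{\min(i,l)}))<1/j$;
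- $\chi(S,h(u_i))<1/j$ if $i\equiv b\pmod 2$, and $\chi(S,h(u_i))>1-1/j$ otherwise.

For a fixed support graph, these are effectively open conditions on the probabilities. This proves (1) and the upper bound in (2).

**(Lower bound.)** If $R$ is the full space, the problem is universality. Otherwise, fix an $\omega$-regular $R'\not\le_WR$. Given $\mathcal B$, construct a RatPBA for $L\times R'$ over the product alphabet. If $L$ is empty, a constant map reduces $L\times R'$ to $R$. If not, then $R'\le_WL\times R'$, so no such reduction exists. In both cases for $R$, Theorem 2.1 gives hardness. ∎

The classes of open, closed, $G_\delta$ and $F_\sigma$ sets have $\omega$-regular complete members. Membership of $\mathcal L_{>0}(\mathcal B)$ in each of them is therefore $\Sigma^0_2$-complete.

## 4. Automata with ten states

We encode a $\Pi^0_2$ statement in six non-negative quantities. One more state turns it into the unboundedness of a ratio, and three more turn that ratio into a probabilistic automaton.

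### 4.1. From weights to probabilities

A *weighted system* over $\Gamma$ consists of a finite state set $V$, a non-negative row vector $v$, and non-negative matrices $W_a$ for $a\in\Gamma$. An *output* is a function $f(w)=vW_w\eta_f$, where $\eta_f$ is a non-negative column vector.

**Lemma 4.1.** *Suppose a weighted system has outputs $G\ge1$ and $\gamma>0$. Adding one state and one letter gives a system with outputs $f$ and $g>0$ such that*
$$\sup f/g=\infty\iff\inf\,(G-1)/\gamma=0.$$

*Proof.* The new state starts with weight zero and keeps its weight on every letter. On the new letter $\#$, a unit of weight in $x\in V$ is replaced by the vector $\eta_G(x)v$ on $V$, together with weight $\eta_\gamma(x)$ on the new state. Let $f$ be the weight of the new state. Let $g$ be given by $\eta_G$, extended by zero.

After $w_1\#\cdots w_k\#$, the vector on $V$ is $G(w_1)\cdots G(w_k)\,v$. The new state has weight $G(w_1)\cdots G(w_k)\,y_k$, where
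$$y_0=0,\qquad y_i=\frac{y_{i-1}+\gamma(w_i)}{G(w_i)}.$$
On $w_1\#\cdots w_k\#w$, the ratio $f/g$ is therefore $y_k/G(w)$.

If $\gamma\le K(G-1)$ for a constant $K$, induction gives $y_k\le K$, and so $f/g\le K$. Conversely, along the words $(w\#)^k$ the ratio is $y_k/G(\varepsilon)$. Here $y_k$ tends to $\gamma(w)/(G(w)-1)$, read as infinity when $G(w)=1$. ∎

Take a system with outputs $f$ and $g>0$, and rescale its initial vector $v$ to a distribution. Choose $\lambda>0$ so that every $\lambda W_a$ is substochastic and $\lambda(\eta_f+\eta_g)\le\mathbf 1$.

The *race automaton* is a PFA over $\Gamma\cup\{@\}$ with states $V\cup\{\mathit{idle},\mathit{win},\mathit{lose}\}$. It starts in $\mathit{idle}$, and $\mathit{win}$ is its only final state. Both $\mathit{win}$ and $\mathit{lose}$ are absorbing. The other transitions are as follows.

- On $a\in\Gamma$, a state $x\in V$ moves to $x'\in V$ with probability $\lambda W_a(x,x')$.
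- On $@$, a state $x\in V$ moves to $\mathit{win}$ with probability $\lambda\eta_f(x)$ and to $\mathit{lose}$ with probability $\lambda\eta_g(x)$.
- With the remaining probability, and always from $\mathit{idle}$, the automaton makes a *default move*. This goes to $\mathit{idle}$ on $a\in\Gamma$, and to a state drawn from $v$ on $@$.

**Lemma 4.2.** *The race automaton has value $1$ iff $f/g$ is unbounded. There is also a PBA on the same states whose probable semantics is non-empty iff $f/g$ is unbounded.*

*Proof.* After the first $@$, the input is divided into rounds $w@$. A run that is still undecided wins or loses such a round with respective probabilities
$$\hat f(w)=\lambda^{|w|+1}f(w),\qquad\hat g(w)=\lambda^{|w|+1}g(w).$$
Otherwise it starts the next round afresh. If $f\le Kg$, winning is at most $K$ times as likely as losing, so the value is at most $K/(K+1)$. On the other hand, the acceptance probability of $@(w@)^k$ tends to $f(w)/(f(w)+g(w))$. This proves the first statement.

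For the PBA, replace the transitions out of $\mathit{win}$ by
$$\delta_a(\mathit{win},\cdot)=\sum_{x\in V}v(x)\delta_a(x,\cdot)\quad\text{for every letter }a.$$
The state $\mathit{win}$ is now occupied only immediately after a round is won, and rounds are independent trials until the first loss. If $f\le Kg$, the expected number of wins is at most $K$ times the probability of losing. It is finite, so every word has acceptance probability zero.

If $f/g$ is unbounded, choose $w_j$ with $f(w_j)\ge2^jg(w_j)$ for $j\ge1$. After an initial $@$, play the round $w_j@$ exactly $\lceil1/\hat f(w_j)\rceil$ times, for $j=1,2,\dots$ in turn. The winning probabilities have infinite sum. The losing probabilities are at most $1/2$ and have finite sum. Hence, by Borel–Cantelli, with positive probability there are infinitely many wins and no loss. ∎

The first part of the next lemma is from [BGB12]. We include it to keep track of its transitions.

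**Lemma 4.3.** *Let $\mathcal A$ be a PFA with a non-final absorbing state $\bot$, and let $\natural$ be a new letter. There are PBAs $\mathcal B^1,\mathcal B^2,\mathcal B^3$ for which each of the following is equivalent to $\mathrm{val}(\mathcal A)<1$:*

1. *$\mathcal L_{>0}(\mathcal B^1)$ is empty;*
2. *$\mathcal L_{>0}(\mathcal B^2)$ is universal;*
3. *$\mathcal L_{=1}(\mathcal B^3)$ contains every word with infinitely many $\natural$.*

*The automata $\mathcal B^2$ and $\mathcal B^3$ have the same states as $\mathcal A$. If the transitions out of the initial state of $\mathcal A$ are deterministic, the only new probabilistic transition is one toss in $\mathcal B^2$, whose bias is arbitrary.*

*Proof.* On $\natural$, send final states to the initial state $q_s$ and all other states to $\bot$. On $w_1\natural w_2\natural\cdots$, the probability of avoiding $\bot$ is then $\prod_i\mathcal A(w_i)$. This product can be positive iff $\mathrm{val}(\mathcal A)=1$.

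Taking $\bot$ as the only final state gives $\mathcal B^3$. For $\mathcal B^1$, add a copy of $q_s$ and redirect the $\natural$-transitions from $q_s$ to this copy as their target. Make the copy the initial and only final state.

For $\mathcal B^2$, modify $\mathcal B^3$ so that it starts in $\bot$, and so that on $\natural$ the state $\bot$ tosses between $\bot$ and $q_s$. Every word with finitely many $\natural$ is accepted with positive probability. If $\mathrm{val}(\mathcal A)\le1-\epsilon$, then each block $w_i\natural$ sees $\bot$ with probability at least $\epsilon$, whatever happened before. All remaining words are then accepted almost surely.

If the value is $1$, choose words with $\sum_i(1-\mathcal A(w_i))<\infty$. Almost surely, only finitely many blocks starting in $q_s$ reach $\bot$, and every stay in $\bot$ ends. Thus $w_1\natural w_2\natural\cdots$ has acceptance probability zero. ∎

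### 4.2. Decision problems

**Lemma 4.4.** *From an index of an r.e. set $D$ one can compute a rational six-state weighted system with outputs $G\ge1$ and $\gamma>0$, such that $\inf(G-1)/\gamma=0$ iff $D$ is infinite.*

*Proof.* Construct a deterministic Turing machine with a one-way infinite tape that enumerates $D$. It never halts or moves off the left end. When the $k$-th distinct element appears, it writes $k$ consecutive copies of a special non-blank symbol $0$ and then erases them. It writes $0$ at no other time. Its configurations contain arbitrarily long runs of $0$ iff $D$ is infinite.

Write configurations as $uqu'{\dashv}$, where $q$ is the state and the head scans the first symbol of $u'$. The initial configuration is $X=q_0\square{\dashv}$, with $\square$ the blank. Let $\Gamma$ index the following pairs $(\ell_a,r_a)$, where $d$ ranges over tape symbols:

- $(c,c)$ for each symbol $c$, including states and $\dashv$;
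- $(qcd,\ c'q'd)$ and $(qc{\dashv},\ c'q'\square{\dashv})$ for each right move from $(q,c)$ to $(q',c')$;
- $(dqc,\ q'dc')$ for each left move from $(q,c)$ to $(q',c')$.

Extend $\ell$ and $r$ to morphisms on $\Gamma^*$. Call $w$ *consistent* if $Xr(w)=\ell(w)X_w$ for some word $X_w$.

**Claim.** The words $X_w$ are exactly the cyclic rotations of the configurations reached by the machine.

**Proof of the claim.** We have $1\le|\ell_a|\le|r_a|$ and $|\ell_a|\le3=|X|$. So $wa$ is consistent iff $w$ is consistent and $X_w=\ell_aY$ for some $Y$. In that case $X_{wa}=Yr_a$. The pairs $(c,c)$ perform arbitrary rotations. Every other left side contains $\dashv$ at most at its end, so it can only match an actual factor of the configuration. Applying such a pair performs the next move of the machine. This proves the claim.

Identify the symbols with digits $0,\dots,m$, the special symbol being the digit $0$. Use expansions in base $b=4m+1$, so that $0.m^\omega=1/4$. For any $w\in\Gamma^*$, put
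$$z=0.\ell(w)-0.Xr(w)m^\omega,\qquad s=b^{-|\ell(w)|},\qquad t=b^{-|Xr(w)|}.$$

If $w$ is inconsistent, the two expansions first differ at some position $i\le|\ell(w)|$. Then $|z|\ge\frac34b^{-i}\ge\frac34s$. If $w$ is consistent and $X_w$ has exactly $k$ leading zeros, then
$$|z|/s=0.X_wm^\omega\in[b^{-k-1},b^{-k}].$$
By the claim, $\inf_wz^2/s^2=0$ iff $D$ is infinite.

It remains to realize $G=1+z^2$ and $\gamma=s^2$. Appending a letter $a$ has the effect
$$z'=z+\Delta,\qquad s'=\sigma s,\qquad t'=\tau t,\qquad\text{where }\Delta=xs+yt.$$
The constants are
$$x=0.\ell_a,\qquad y=0.m^\omega-0.r_am^\omega,\qquad\sigma=b^{-|\ell_a|},\qquad\tau=b^{-|r_a|}.$$
All four are rationals in $[0,1/4]$. Take as the weights of the six states
$$G,\qquad G_1=G+2zs,\qquad G_2=G+2zt,\qquad s^2,\qquad st,\qquad t^2.$$
They are non-negative, since $G_1,G_2\ge(1-|z|)^2$. Expanding the squares gives
$$\begin{aligned}
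G'&=(1-x-y)G+xG_1+yG_2+\Delta^2,\\
G_1'&=(1-x-y-\sigma)G+(x+\sigma)G_1+yG_2+\Delta^2+2\sigma s\Delta,\\
G_2'&=(1-x-y-\tau)G+xG_1+(y+\tau)G_2+\Delta^2+2\tau t\Delta.
\end{aligned}$$
The terms involving $\Delta$ are non-negative linear combinations of $s^2$, $st$ and $t^2$. These three weights are themselves multiplied by $\sigma^2$, $\sigma\tau$ and $\tau^2$. So each letter acts by a non-negative rational matrix. ∎

**Theorem 4.5.** *Let the alphabet be part of the input. For RatPBAs with at most ten states, emptiness and universality under the probable semantics, and containment under either semantics, are $\Sigma^0_2$-complete.*

*Proof.* The upper bounds are in Theorem 2.1. Given an r.e. set $D$, Lemmas 4.4 and 4.1 give a rational seven-state system for which $f/g$ is bounded iff $D$ is finite. With a rational $\lambda$, Lemma 4.2 gives a ten-state RatPBA whose language is empty iff $D$ is finite. This proves hardness of emptiness, and hence of containment under the probable semantics.

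Apply Lemma 4.3 to the ten-state race automaton, with $\bot=\mathit{lose}$. Part (2) gives hardness of universality. Part (3) gives hardness of almost-sure containment, since a two-state deterministic Büchi automaton recognizes the words with infinitely many $\natural$. ∎

The same proof shows that having value $1$ is $\Pi^0_2$-hard for rational PFAs with ten states.

## 5. Automata with one coin

We now keep the support graph fixed and vary the bias.

### 5.1. Expressiveness

Call a polynomial *admissible* if it is a non-negative rational combination of $p^2$, $p(1-p)$ and $(1-p)^2$. Non-negative rational constants are admissible, because $1=p^2+2p(1-p)+(1-p)^2$.

**Lemma 5.1.** *From an index of a $\Pi^0_2$ set $U\subseteq(0,1)$ one can compute a weighted system with outputs $f$ and $g>0$, such that $f/g$ is unbounded exactly for $p\in U$. Its initial vector is a unit vector, and its matrices and output vectors have admissible entries.*

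*Proof.* Write $U=\bigcap_jU_j$ with $U_j\subseteq(0,1)$. Consider the triples $(j,a,b)\in\mathbb N^3$ such that $b\ge1$ and
$$\left[\tfrac{a-1}b,\tfrac{a+1}b\right]\subseteq U_0\cap\dots\cap U_j.$$
By compactness of the interval, they form an r.e. set. Let $P(j,a,b,\vec x)$ be a polynomial representing it, and define
$$E_p(j,a,b,\vec x)=1+(j+1)\bigl(P(j,a,b,\vec x)^2+(bp-a)^2\bigr).$$

**Claim.** We have $p\in U$ iff the infimum of $E_p/(j+1)$ over natural arguments is zero.

**Proof of the claim.** A value below $1/(J+1)$ forces $P=0$, $|bp-a|<1$ and $j>J$. Hence it forces $p\in U_J$. Conversely, let $p\in U$, and fix $j$ and $\epsilon>0$. There are arbitrarily large $b$ with $|bp-a|<\epsilon$ for some $a\in\mathbb N$. This is immediate for rational $p$ and follows from Dirichlet's theorem otherwise. For large such $b$, the displayed inclusion holds. A suitable $\vec x$ then gives a value below $1/(j+1)+\epsilon^2$. This proves the claim.

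Use one letter for each of the variables $j,a,b,\vec x$, and let $\vec n(w)$ be the vector of letter counts of $w$. Take as states all monomials in these variables up to the degree of $E_p$. Incrementing a variable transforms the vector of monomials by a non-negative integer matrix. Multiply these matrices by a common rational $\rho>0$ that makes them substochastic, and complete them with an absorbing state.

Start with unit weight on the monomial $1$. After $w$, the total weight is $1$, and a monomial $\mu$ has weight $\rho^{|w|}\mu(\vec n(w))$.

Let $c_\mu(p)$ be the coefficient of $\mu$ in $E_p$. It has degree at most two in $p$, so $1+\kappa c_\mu(p)$ is admissible for all $\mu$ if the rational $\kappa>0$ is small enough. Use these polynomials as output weights, with weight $1$ on the absorbing state. The resulting output is
$$G(w)=1+\kappa\rho^{|w|}E_p(\vec n(w))\ge1.$$
The monomials $1$ and $j$ together give the output $\gamma(w)=\rho^{|w|}(j+1)$. Now apply Lemma 4.1 and the claim. All entries remain admissible, because the initial vector is a unit vector. ∎

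**Lemma 5.2.** *From an index of a $\Pi^0_2$ set $U\subseteq(0,1)$ one can compute a coin PFA $\mathcal A$ with one toss such that $\mathrm{val}(\mathcal A_p)=1$ iff $p\in U$. It has a non-final absorbing state, and the transitions out of its initial state are deterministic.*

*Proof.* Take the system of Lemma 5.1, with initial state $x_0$. We first implement its race automaton using many tosses, and then merge the tosses into one.

**Step 1.** Let $H$ be a common denominator of the coefficients of all admissible entries. For a large integer $m$, put $N=2m+3$. For each $i\in\{0,1,2\}$, at least $2^m$ binary strings of length $N$ end in $1$ and contain exactly $m+1+i$ ones. If a toss gives $1$ with probability $p$, each such string has probability
$$p^{m+1}(1-p)^m\cdot p^i(1-p)^{2-i}.$$

Fix a state and a letter of the race automaton. To a move of weight $\sum_ic_ip^i(1-p)^{2-i}$, allot $Hc_i$ strings of the $i$-th kind, for each $i$. For large $m$, different moves can be given disjoint sets of strings. All other strings trigger the default move. This implements the race automaton with $\lambda=Hp^{m+1}(1-p)^m$, and the allotment does not depend on $p$.

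Let $\mathcal C$ read its input in groups of $N$ letters. It remembers the first letter of a group, tosses once per letter, and makes the allotted move at the end of the group. The states $\mathit{win}$ and $\mathit{lose}$ remain absorbing. Let $Z$ be the set of all other states of $\mathcal C$.

If $p\in U$, then $\mathrm{val}(\mathcal C_p)=1$. If $p\notin U$, then $f\le Kg$ for some $K$, and the value from $\mathit{idle}$ or $x_0$ is at most $K/(K+1)$. From any state in $Z$, the last toss of the current group is still to come. With probability $1-p$ it is $0$, which forces a default move to $\mathit{idle}$ or $x_0$. Thus
$$p\notin U\ \Longrightarrow\ \text{the value from every }z\in Z\text{ is at most }1-\frac{1-p}{K+1}.\tag{3}$$

**Step 2.** Write $Z=\{z_1,\dots,z_n\}$. As in [FGO11], encode a letter $a$ by
$$\hat a=\mathsf{in}_{a,1}\star\mathsf{out}_{a,1}\ \cdots\ \mathsf{in}_{a,n}\star\mathsf{out}_{a,n}.$$
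Let $\mathcal D$ be the partial deterministic automaton with a central state $o$ and, for each $a$, a separate cycle through $o$ spelling $\hat a$. The letter $\mathsf{out}_{a,i}$ labels exactly one edge. Call its target $d_{a,i}$.

The states of $\mathcal A$ are $\bot,c,c_0,c_1$ and the pairs $(y,d)$ and $(\bar y,d)$, where $y$ is a state of $\mathcal C$ and $d$ is a state of $\mathcal D$. A bar means that the current letter has already been simulated. The initial state is $(\mathit{idle},o)$, and the only final state is $(\mathit{win},o)$. The transitions are as follows.

- A pair updates its second component according to $\mathcal D$. The exception is that $(z_i,d)$ moves to $c$ on a letter $\mathsf{in}_{a,i}$ defined at $d$.
- On $\star$, the state $c$ moves to $c_1$ with probability $p$ and to $c_0$ otherwise. This is the only toss.
- On $\mathsf{out}_{a,i}$, the state $c_b$ moves to $(\bar y,d_{a,i})$, where $y$ is the successor of $z_i$ in $\mathcal C$ on letter $a$ with outcome $b$.
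- At the end of a transition on $\mathsf{out}_{a,n}$, any bar is erased.
- All transitions not defined above lead to $\bot$.

On an encoded word, $\mathcal A_p(\hat w)=\mathcal C_p(w)$. So the value is $1$ for $p\in U$.

Now consider an arbitrary input. By induction on its prefixes, all runs outside $\bot$ share a current state $d$ of $\mathcal D$, in the following sense. Each is in a pair with second component $d$, or in $c$ just after an $\mathsf{in}$-letter, or in $c_0$ or $c_1$ just after $\star$.

Call a letter an *error* if it is undefined at the current $d$. An error sends all pairs and the state $c$ to $\bot$. Runs survive it only if they are in $c_0$ or $c_1$ and the letter is some $\mathsf{out}_{a,i}$. The shared state then becomes $d_{a,i}$, which continues the induction.

Suppose the input is accepted with positive probability. If it has no error, it is an encoded word. Otherwise its last error is some $\mathsf{out}_{a,i}$, followed by the rest of $\hat a$ and by an encoded word $\hat w$. Every surviving run was in $c$ before the preceding $\star$. From that point on, it simulates $\mathcal C_p$ from $z_i$ on $aw$. In both cases, (3) bounds the acceptance probability when $p\notin U$. ∎

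**Theorem 5.3.** *For $U\subseteq(0,1)$, the following are equivalent.*

1. *$U$ is $\Pi^0_2$.*
2. *$U=\{p\mid\mathcal L_{>0}(\mathcal B_p)\ne\emptyset\}$ for a coin automaton over $\{0,1\}$ with one toss.*
3. *$U=\{p\mid\mathcal L_{>0}(\mathcal B_p)\ne\{0,1\}^\omega\}$ for a coin automaton over $\{0,1\}$ with two tosses.*

*For such $U$, we also have $U=\{p\mid\mathcal L_{=1}(\mathcal E)\not\subseteq\mathcal L_{=1}(\mathcal B_p)\}$ for automata over $\{0,1\}$, where $\mathcal E$ is deterministic and $\mathcal B$ has one toss. All these automata can be computed from an index of $U$.*

*Proof.* Both (2) and (3) imply (1), by Theorem 3.6(1) with $R$ empty or full.

Conversely, Lemmas 5.2 and 4.3 give the required automata over some finite alphabet. Choose a surjection from $\{0,1\}^k$ onto this alphabet under which $\star$ and $\natural$ each have a single preimage. Let each automaton store the bits of the current block and make its original transition on the last bit. Its final states are the original ones, with no bits stored. The number of tosses is unchanged. Decoding is defined on all infinite binary words, is surjective, and preserves acceptance probabilities. ∎

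For example, there is an automaton with one toss whose language is non-empty exactly when $p$ is irrational. There is another whose language is non-empty exactly when $p$ is transcendental.

### 5.2. Decision problems

**Corollary 5.4.** *For each of the four problems in Theorem 2.1, there is a fixed coin automaton over $\{0,1\}$ (a fixed pair, for containment) for which the problem is $\Sigma^0_2$-complete on input a rational $p\in(0,1)$. One toss suffices for emptiness and containment, and two suffice for universality.*

*Proof.* Let $I_i=(2^{-i-1},2^{-i})$. Let $U_j$ be the union of those $I_i$ for which the $i$-th r.e. set has at least $j$ elements. The midpoint of $I_i$ lies outside $\bigcap_jU_j$ iff that set is finite. Theorem 5.3 gives hardness, and Theorem 2.1 gives the upper bounds. ∎

**Corollary 5.5.** *Deciding whether a support graph has a real assignment with non-empty probable semantics is $\Sigma^1_1$-complete. Hardness holds for two letters and one toss. Some such automaton has a non-empty language for some bias, but for no hyperarithmetical bias.*

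*Proof.* By Theorem 3.6(1), the problem asks for a real vector satisfying an arithmetical condition. It is therefore in $\Sigma^1_1$.

For hardness, computably choose non-empty open rational intervals $I_u$ for $u\in\mathbb N^*$. Take $I_\varepsilon=(0,1)$, and let $I_{u0},I_{u1},\dots$ be pairwise disjoint with closures inside $I_u$. Given a recursive tree $T$, put
$$U=\bigcap_j\ \bigcup_{u\in T,\ |u|=j}I_u.$$
An infinite branch yields a point of $U$ by compactness. Conversely, any point of $U$ computes an infinite branch, by searching at each level for the interval containing it. Both assertions now follow from Theorem 5.3 and the facts about trees in Section 2. ∎

## 6. Conclusions

The $\Sigma^0_2$ lower bounds of [CSV11] hold with ten states, and also when the entire input is one rational bias. Under the probable semantics, the upper bound is the only constraint on how emptiness can depend on that bias. The same upper bound covers Wadge reducibility to any $\omega$-regular language.

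We have not shown that ten states are necessary, and the ten-state construction uses an unbounded alphabet. Finding the least number of states, for unrestricted or binary alphabets, is left open. We also leave open whether one toss suffices for universality.
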